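\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Lbar}{\overline{L}}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator*{\argmax}{argmax}
\DeclareMathOperator*{\argmin}{argmin}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}

\title{Exact stability and regularity conditions for the convergence of
data-driven dynamical models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sequence models of controlled systems may condition on the entire observed
past. L{\o}vland, Grimstad and Imsland give conditions under which their
log-likelihood converges uniformly and almost surely on ergodic stationary
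data: exponential forgetting, and a fixed deterministic Lipschitz constant in
the parameter. We allow any rate of forgetting, assumed separately at each
parameter value, and random Lipschitz constants that grow with the length of
the history at any rate. We determine exactly which pairs of rates guarantee
uniform convergence, almost surely and in probability, both for general
ergodic data and for mixing data. The criteria are explicit conditions on two
numerical sequences. Whenever a criterion fails, we construct a model class in
which the maximum likelihood estimator fails to converge to the best model.
For mixing data, convergence can hold even though the models do not forget
uniformly in the parameter. Long-memory filters and attention models serve as
examples.
\end{abstract}

\section{Introduction}
Recurrent networks, long convolutions and attention models are increasingly
used to describe dynamical systems under control. They produce a distribution
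for the next output from all earlier inputs and outputs, and they are usually
fitted by maximum likelihood (ML). Before asking whether the fitted model is
correct, one needs to know that it settles down as the trajectory gets longer.

In the tradition of Ljung \cite{ljung}, L{\o}vland, Grimstad and Imsland
\cite{lgi} treat this question for general observation spaces, without assuming
that the model class contains the true system. Their main theorem states that
the average log-likelihood converges uniformly and almost surely under two
principal assumptions. The first is \emph{stability}: cutting the history to
length $s$ changes the log-likelihood by an amount whose mean square is
exponentially small in $s$. The second is \emph{regularity}: the log-likelihood
is Lipschitz in the parameter, with a constant that depends on neither time nor
data.

Both assumptions exclude models of interest. An attention layer typically
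forgets at a polynomial rate. A Gaussian likelihood with unbounded regressors
has no deterministic Lipschitz constant. In models with long memory, the
sensitivity to the parameter may also grow with the length of the history,
which is the familiar problem of exploding gradients.

We find the exact trade-off between stability and regularity. Let $\delta_s$
bound the truncation error in $L^p$, let $\kappa_s$ bound the Lipschitz
constant in $L^r$, and let $d$ be the parameter dimension. For all monotone
sequences $\delta_s\to0$ and $\kappa_s$, we decide whether these bounds
guarantee convergence. Three consequences give the flavour of the answer.
\begin{itemize}
\item If $\kappa_s$ is bounded, almost sure convergence is guaranteed if and
only if $\sum_s \delta_s^{p/(1+d/r)}/s<\infty$. In the setting of \cite{lgi}, a
mean square error of order $(\log s)^{-1-\epsilon}$ is therefore enough. An
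error of order $1/\log s$ is not, even for i.i.d.\ data.
\item Exploding gradients are admissible up to a sharp threshold. For
$\delta_s=\lambda^s$ and $\kappa_s=\Lambda^s$, convergence is guaranteed if and
only if $\lambda^p\Lambda^d<1$.
\item The criterion for mixing data is strictly weaker than that for ergodic
data. Between the two lie model classes whose one-step log-likelihoods have no
uniform stationary approximation, but whose average log-likelihood still
converges uniformly.
\end{itemize}
Here ``guaranteed'' refers to all systems and model classes obeying the given
bounds. A particular model may of course behave better than the worst case.

\subsection{Structure of paper}
Section~\ref{sec:related} places the results in the literature.
Sections~\ref{sec:problem} and~\ref{sec:assumptions} set up the learning problem
and the assumptions. The criteria and their converses are stated in
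Section~\ref{sec:convergence}, and the limiting model is identified in
Section~\ref{sec:consistency}. Examples and closing remarks follow in
Sections~\ref{sec:examples} and~\ref{sec:conclusion}. The main proofs are in the
appendices.

\subsection{Notation}
We write $Z_{s:t}=(Z_s,\dots,Z_t)$ and $x_+=\max(x,0)$. The Euclidean norm is
$|\cdot|$, and $\|X\|_p$ is the $L^p$ norm of a random variable. For a function
$f$ of the parameter, $\Lip(f)$ is its smallest Lipschitz constant and
$\osc(f)=\sup f-\inf f$. The letters $C,c$ denote positive constants. They may
change from line to line, but never depend on the parameter or on running
indices. We use $1/\infty=0$.

\section{Related work}\label{sec:related}

\paragraph{System identification.}
The closest work is \cite{lgi}, whose problem formulation we adopt. It builds on
\cite{ljung} and on the finite memory approximation in \cite{vanhandel}.
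Exponential stability is also assumed in recent finite-sample analyses of
nonlinear predictors, such as \cite{petreczky}.

Our argument does not follow the proof in \cite{lgi}. Step~2 of that proof
treats log-likelihood terms computed from disjoint stretches of data as
independent, and deduces that their covariances decay. Ergodicity does not give
this. For an alternating binary output with random phase and a biased
memoryless model, the covariances do not decay at all. The theorem of
\cite{lgi} is nevertheless true, and it follows from the results below.

\paragraph{Likelihoods with infinite memory.}
The usual method in time series analysis is to approximate the one-step
log-likelihoods by a stationary sequence, uniformly in the parameter. Straumann
and Mikosch \cite{sm}, Wintenberger \cite{wint} and Blasques et al.\
\cite{bgkw} obtain exponentially accurate approximations from contraction
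conditions. Bardet and Wintenberger \cite{bw} allow polynomial decay, with the
supremum over the parameter inside the expectation. See also \cite{ddm}. These
results need only continuity in the parameter, and some need only logarithmic
moments, so their hypotheses are not special cases of ours. They provide
sufficient conditions only. Proposition~\ref{prop:nonuniform} shows that our
criterion covers cases in which such a uniform approximation does not exist.

\paragraph{Uniform ergodic theorems.}
Averages of a changing observable go back to Maker \cite{maker} and Breiman
\cite{breiman}, who assume dominated almost sure convergence. Generic uniform
laws \cite{andrews,pp} proceed through stochastic equicontinuity, and their
Lipschitz versions require the constants to be bounded on average. Peskir and
Weber \cite{pw} give abstract necessary and sufficient conditions for a fixed
class of observables. Adams and Nobel \cite{an} show that a uniform law for
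i.i.d.\ data need not extend to ergodic data. We know of no earlier necessary
and sufficient condition in terms of forgetting and Lipschitz rates.

\paragraph{Tools.}
Several ingredients are classical. Lemma~\ref{lem:interp} is an inequality of
Gagliardo--Nirenberg type \cite{nirenberg}, and we sum it over scales as in
Kolmogorov's chaining argument. Selecting geometrically separated scales is a
standard device of real interpolation \cite{bk}. The doubling argument in
Lemma~\ref{lem:mixing} comes from the theory of $\rho$-mixing sequences
\cite{ibragimov}. Removing initialization errors with Kronecker's lemma is also
standard.

\section{Problem statement}\label{sec:problem}

\subsection{Dataset}
We observe one trajectory $Z_{1:T}$, where $Z_t=(U_t,Y_t)$ consists of an input
and an output with values in standard Borel spaces. The input may be generated
by feedback. Throughout, $\{Z_t\}$ is stationary and ergodic. We extend it to
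$t\in\mathbb Z$ and denote the shift by $\tau$, so that $Z_t=Z_0\circ\tau^t$.

\subsection{Model class}
Let $\Theta\subset\R^d$ be compact. For each $\theta\in\Theta$, the model
$q_\theta$ measurably assigns to every finite history, including the empty one,
a density for the next output with respect to a fixed measure. The class
$\{q_\theta:\theta\in\Theta\}$ need not contain the true system, and distinct
parameters may describe the same model.

\subsection{Objective function}
For $0\le s<t$, define
\[
\ell_{t,s}(\theta)=\log q_\theta(Y_t\mid Z_{t-s:t-1}),\qquad
\ell_t=\ell_{t,t-1},\qquad L_T=\frac1T\sum_{t=1}^T\ell_t .
\]
Thus $\ell_{t,s}$ is obtained by showing the model only the last $s$
observations. An ML estimator $\hat\theta_T$ is a measurable maximizer of $L_T$.

\subsection{Goal}
With $\Lbar(\theta)=\lim_{t\to\infty}\E[\ell_t(\theta)]$, we want to know when
\[
\Delta_T=\sup_{\theta\in\Theta}|L_T(\theta)-\Lbar(\theta)|
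\]
tends to zero, and when $\hat\theta_T$ approaches the set $\argmax\Lbar$.

\section{Assumptions}\label{sec:assumptions}
A \emph{profile} consists of exponents $p\in[1,\infty)$ and $r\in[1,\infty]$, a
positive nonincreasing sequence $(\delta_s)_{s\ge1}$ tending to zero, and a
positive nondecreasing sequence $(\kappa_s)_{s\ge1}$. Nothing else is assumed
about the two sequences.

\subsection{Stability}
We assume that
\begin{equation}\tag{S}\label{S}
\|\ell_t(\theta)-\ell_{t,s}(\theta)\|_p\le\delta_s
\qquad\text{for all }0<s<t,\ \theta\in\Theta .
\end{equation}
As in \cite{lgi}, there is no supremum over $\theta$ inside the norm.

Some results use a further property of the data. We call the data \emph{mixing}
if there are $m_0\ge1$ and $\rho\in[0,1)$ such that
\begin{equation}\tag{M}\label{M}
|\operatorname{Cov}(F,G)|\le\rho\sqrt{\operatorname{Var}(F)\operatorname{Var}(G)}
\end{equation}
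for all square integrable functions $F$ of $(Z_t)_{t\le0}$ and $G$ of
$(Z_t)_{t\ge m_0}$. This concerns a single lag and involves no rate. It holds for
every $\rho$-mixing process, including i.i.d.\ data and irreducible aperiodic
finite Markov chains.

\subsection{Regularity}
We assume that
\begin{align}
\|\Lip(\ell_t)\|_r&\le\kappa_s
&&\text{for all }s\ge1,\ 1\le t\le s+1,\tag{R1}\label{R1}\\
\E|\ell_t(\theta)|&<\infty
&&\text{for all }t\ge1,\ \theta\in\Theta.\tag{R2}\label{R2}
\end{align}
The hypotheses of \cite[Theorem~1]{lgi} imply \eqref{S}, \eqref{R1} and
\eqref{R2} with $p=2$, $r=\infty$, geometric $\delta_s$ and constant $\kappa_s$.

\section{Convergence}\label{sec:convergence}
Associate with a profile the exponents
\[
\alpha=\frac{p}{p+d},\qquad \beta=\frac{d}{p+d},\qquad \nu=\frac{p+d}{1+d/r}.
\]
Note that $1/\nu=\alpha/p+\beta/r$, so $1\le\nu<\infty$. For $1\le m\le n$, put
\[
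w_s=\delta_s^\alpha\,(\kappa_{s+1}^\beta-\kappa_s^\beta),\qquad
D(m,n)=\delta_m^\alpha\kappa_m^\beta+\sum_{s=m}^{n-1}w_s .
\]
The number $D(m,n)$ measures how much the log-likelihood can change at the worst
parameter when the history grows from length $m$ to length $n$. The criteria
involve only
\[
W=\sum_{s\ge1}w_s\qquad\text{and}\qquad D_k=D(2^k,2^{k+1}),\quad k\ge0 .
\]

\begin{thm}\label{thm:suff}
Assume \eqref{S}, \eqref{R1} and \eqref{R2}. Then $\Lbar$ exists and is
continuous, and $\E[L_T]\to\Lbar$ uniformly. Moreover:
\begin{enumerate}
\item[(a)] If $W<\infty$, then $\E[\Delta_T]\to0$. If in addition
$\sum_kD_k^\nu<\infty$, then $\Delta_T\to0$ almost surely.
\item[(b)] Suppose that \eqref{M} holds and $p>1$. If $D_k\to0$, then
$\E[\Delta_T]\to0$. If $\sum_kD_k^\nu<\infty$, then $\Delta_T\to0$ almost
surely.
\end{enumerate}
\end{thm}
\begin{proof}
See Appendix~\ref{app:suff}.
\end{proof}

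\begin{cor}\label{cor:ml}
In each case of Theorem~\ref{thm:suff}, the distance from $\hat\theta_T$ to
$\argmax\Lbar$ tends to zero in probability. It does so almost surely whenever
$\Delta_T$ does.
\end{cor}
\begin{proof}
We have $\Lbar(\hat\theta_T)\ge\max\Lbar-2\Delta_T$, and $\Lbar$ is continuous on
a compact set.
\end{proof}

None of the conditions on the profile can be relaxed, even if one is only
interested in the estimator.

\begin{thm}\label{thm:nec}
Let $\Theta$ have nonempty interior, and fix any profile. In each case below
there are ergodic stationary data, a model class and a constant $c>0$ with the
following properties. The log-likelihoods are uniformly bounded and satisfy
\eqref{S}, \eqref{R1} and \eqref{R2}, the limit $\Lbar$ has a unique maximizer
$\theta^\circ$, and the events
\[
B_T=\{\Delta_T\ge c,\text{ and }|\theta-\theta^\circ|\ge c
\text{ for every maximizer $\theta$ of }L_T\}
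\]
behave as stated.
\begin{enumerate}
\item[(a)] If $\sum_kD_k^\nu=\infty$, the data are i.i.d.\ and almost surely
$B_T$ occurs for infinitely many $T$.
\item[(b)] If $D_k\not\to0$, the data are i.i.d.\ and $\limsup_T\Prob(B_T)>0$.
\item[(c)] If $W=\infty$, then almost surely $B_T$ occurs for infinitely many
$T$, and $\limsup_T\Prob(B_T)>0$.
\end{enumerate}
\end{thm}
\begin{proof}
See Appendix~\ref{app:nec}.
\end{proof}

For $\Theta$ with nonempty interior, the two theorems give the following table.
Each entry is necessary and sufficient for a profile to guarantee uniform
convergence of $L_T$. It is also necessary and sufficient for it to guarantee
convergence of $\hat\theta_T$ to $\argmax\Lbar$.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|c|c}
 & in probability & almost surely\\\hline
ergodic data & $W<\infty$ & $W<\infty$ and $\sum_kD_k^\nu<\infty$\\
mixing data, or i.i.d.\ data ($p>1$) & $D_k\to0$ & $\sum_kD_k^\nu<\infty$
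\end{tabular}
\end{center}
The entries do not change when $\delta_s$ or $\kappa_s$ is multiplied by a
constant, and they are easy to evaluate.

\begin{cor}\label{cor:rates}
Let $a,b,h>0$ and $0<\lambda<1<\Lambda$.
\begin{enumerate}
\item[(i)] If $\kappa_s$ is bounded, both criteria for convergence in probability
hold. Both almost sure criteria are equivalent to
$\sum_s\delta_s^{p/(1+d/r)}/s<\infty$.
\item[(ii)] If $\delta_s=\lambda^s$ and $\kappa_s=\Lambda^s$, all four criteria
are equivalent to $\lambda^p\Lambda^d<1$.
\item[(iii)] If $\delta_s=s^{-a}$ and $\kappa_s=s^b$, all four criteria are
equivalent to $ap>bd$.
\item[(iv)] Let $\delta_s=s^{-a}(\log(s+1))^{-h}$ and $\kappa_s=s^b$, with
$ap=bd$. Both ergodic criteria are equivalent to $h>1+d/p$. For mixing data, the
criterion in probability always holds, and the almost sure criterion is
equivalent to $h>(1+d/r)/p$.
\end{enumerate}
\end{cor}
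\begin{proof}
Write $\asymp$ for equality up to constant factors, and note that
$\alpha\nu=p/(1+d/r)$. In (i), $W<\infty$ and $D_k\asymp\delta_{2^k}^\alpha$, so
Cauchy condensation applies. In the other cases
$D_k\asymp\sum_{2^k\le s<2^{k+1}}w_s$, where $w_s$ has the order of
$(\lambda^\alpha\Lambda^\beta)^s$, $s^{b\beta-a\alpha-1}$ and
$s^{-1}(\log(s+1))^{-h\alpha}$, respectively.
\end{proof}

Part (i) contains \cite[Theorem~1]{lgi}. If $r=\infty$ and $\kappa_s$ is bounded,
its sufficient condition $\sum_s\delta_s^p/s<\infty$ is valid for any compact
metric space $\Theta$. Indeed, Step~1 of Appendix~\ref{app:suff} gives pointwise
convergence without using the dimension, and the functions $L_T$ share a
Lipschitz constant. For finite $r$, the dimension necessarily enters the
threshold.

Part (iv) shows that the two rows of the table differ. Between them, forgetting
need not be uniform in the parameter.

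\begin{prop}\label{prop:nonuniform}
Let $\Theta$ have nonempty interior, and take a profile with $p>1$, $W=\infty$
and $\sum_kD_k^\nu<\infty$. There are i.i.d.\ data and a model class satisfying
\eqref{S}, \eqref{R1} and \eqref{R2} for which $\Delta_T\to0$ almost surely, but
no random function $g$ satisfies
$\sup_\theta|\ell_t(\theta)-g(\theta)\circ\tau^t|\to0$ in probability.
\end{prop}
\begin{proof}
See the end of Appendix~\ref{app:nec}.
\end{proof}

\section{Consistency}\label{sec:consistency}
The limit has the usual interpretation in terms of Kullback--Leibler divergence.
In contrast to \cite[Lemma~1]{lgi}, neither the system nor the models need to be
Markov. Suppose that $Y_t$ has a true conditional density
$q^\star(\cdot\mid Z_{1:t-1})$, and that the numbers
$\E[\log q^\star(Y_t\mid Z_{1:t-1})]$ are finite and bounded in $t$. This is
automatic for a finite output alphabet.

\begin{cor}
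Under either almost sure criterion of Theorem~\ref{thm:suff}, the limit
\[
K(\theta)=\lim_{t\to\infty}\E\bigl[D_{\mathrm{KL}}\bigl(q^\star(\cdot\mid Z_{1:t-1})
\,\|\,q_\theta(\cdot\mid Z_{1:t-1})\bigr)\bigr]
\]
exists and is continuous, and $\hat\theta_T$ approaches $\argmin K$ almost
surely. If the model class contains $q^\star$, then $K(\hat\theta_T)\to0$ almost
surely.
\end{cor}
\begin{proof}
By stationarity,
$\E[\log q^\star(Y_t\mid Z_{1:t-1})]=\E[\log q^\star(Y_0\mid Z_{1-t:-1})]$. The
increments of this sequence are expected Kullback--Leibler divergences, so it
increases to a finite limit $L^\star$. Hence $K=L^\star-\Lbar\ge0$, and
Corollary~\ref{cor:ml} applies. If $q_\theta=q^\star$, then $K(\theta)=0$.
\end{proof}

The function $K$ only tests a model on histories that the closed loop produces.
Recovering the open-loop system still requires an excitation condition, as
discussed in \cite{lgi}.

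\section{Examples}\label{sec:examples}
We check the criteria for one continuous and one discrete model class. Neither
satisfies the assumptions of \cite{lgi} in general.

\subsection{Linear predictors with long memory}
Let $\{Z_t\}$ be a centred stationary Gaussian process with bounded spectral
density and scalar output, such as a stable linear closed loop driven by
Gaussian white noise. Let the model be Gaussian with fixed variance $\sigma^2$
and, for a history of length $s$, mean
\[
\hat y_{t,s}(\theta)=\sum_{j=1}^sA_j(\theta)Z_{t-j},\qquad
|A_j(\theta)|\le Cj^{-a},\qquad \Lip(A_j)\le Cj^b,
\]
where $a>1/2$ and $b\ge0$. We have
\[
\ell_t-\ell_{t,s}=\frac{(\hat y_{t,t-1}-\hat y_{t,s})
(2Y_t-\hat y_{t,t-1}-\hat y_{t,s})}{2\sigma^2}.
\]
The two factors are centred Gaussian variables, with standard deviations
$O(s^{1/2-a})$ and $O(1)$ because the spectral density is bounded. So for every
$p$, \eqref{S} holds with $\delta_s=C_ps^{1/2-a}$. Also,
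\[
\Lip(\ell_{t,s})\le C\Bigl(|Y_t|+\sum_{j=1}^s|Z_{t-j}|\Bigr)\sum_{j=1}^sj^b|Z_{t-j}|,
\]
which gives \eqref{R1} with $r=1$ and $\kappa_s=Cs^{b+2}$. Choosing $p$ with
$p(a-1/2)>d(b+2)$, we obtain almost sure uniform convergence from
Corollary~\ref{cor:rates}(iii).

This covers impulse responses that are not absolutely summable, such as
$j^{-a}\cos(j\theta)$ with a learned frequency and $1/2<a\le1$. At $a=1/2$, the
variance of the prediction can be unbounded even for white regressors.

\subsection{Attention on a finite state space}
Let $\{Z_t\}$ be a stationary irreducible finite Markov chain of states and
actions. Let the model predict by applying a softmax to the vector
\[
\frac{\sum_{j}\exp\bigl(a_\theta(Z_{t-1},Z_j)\bigr)\,v_\theta(Z_j)}
{\sum_{j}\exp\bigl(a_\theta(Z_{t-1},Z_j)\bigr)},
\]
where $j$ runs over the available history and $a_\theta,v_\theta$ are Lipschitz
in $\theta$. For the empty history, let the prediction be uniform. The
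log-likelihood is a function of $Y_t$, $Z_{t-1}$, $\theta$ and the empirical
distribution of the history. It is Lipschitz in the last two arguments, with a
deterministic constant. The empirical distribution of $s$ consecutive
observations is within $O(s^{-1/2})$ of the stationary law in $L^2$. Hence
Corollary~\ref{cor:rates}(i) applies with $p=2$ and $\delta_s=Cs^{-1/2}$.
Exponential forgetting fails in general already for $a_\theta=0$ and i.i.d.\
data, where the displayed vector is a sample mean.

\section{Concluding remarks}\label{sec:conclusion}
The quantities $W$ and $D_k$ determine whether given forgetting and Lipschitz
bounds force ML estimation to converge. The sequence $D_k$ controls errors
created at memory lengths comparable to the sample size. The sum $W$ controls
errors accumulated over all shorter memory lengths, which mixing averages out
and ergodicity alone does not.

The model classes in Theorem~\ref{thm:nec} are misspecified, as the problem
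formulation permits. We have not determined the exact criterion for consistency
within correctly specified classes, nor the criterion for mixing data when
$p=1$.

\appendix
\section{Proof of Theorem \ref{thm:suff}}\label{app:suff}
Put
\[
g_s(\theta)=\log q_\theta(Y_0\mid Z_{-s:-1}),\qquad \bar g_s=g_s-\E[g_s],\qquad
S_nf=\sum_{t=1}^nf\circ\tau^t .
\]
Then $\ell_{t,s}=g_s\circ\tau^t$. By stationarity, for $n\ge s\ge1$,
\begin{equation}\label{eq:basic}
\|g_n(\theta)-g_s(\theta)\|_p\le\delta_s,\qquad \|\Lip(g_s)\|_r\le\kappa_s .
\end{equation}
The functions $\bar g_s$ obey the same bounds with an extra factor $2$. Write
$v_s=\delta_s^\alpha\kappa_s^\beta$. Since $\delta_s$ is nonincreasing,
telescoping gives
\begin{equation}\label{eq:Dbounds}
v_s\le D(m,s)\le D(m,n)\le\delta_m^\alpha\kappa_n^\beta\qquad(m\le s\le n).
\end{equation}

We will use the following averaging fact. For random variables $e_s\ge0$ and
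$a\ge1$,
\begin{equation}\label{eq:kron}
\frac1T\sum_{s<T}e_s\circ\tau^{s+1}\to0\quad
\begin{cases}
\text{in mean,}&\text{if $\|e_s\|_a$ is finite and tends to }0,\\
\text{a.s.,}&\text{if }\sum_s\|e_s\|_a^a/s<\infty .
\end{cases}
\end{equation}
The first case is Ces\`aro convergence. In the second,
$\sum_se_s^a\circ\tau^{s+1}/s$ is a.s.\ finite, and Kronecker's lemma and
Jensen's inequality apply.

Three lemmas prepare the proof. The first converts pointwise bounds into uniform
ones.

\begin{lem}\label{lem:interp}
There is $C=C(\Theta,p)$ such that any finite family of random Lipschitz
functions $f_i$ on $\Theta$ satisfies
\[
\Bigl\|\max_i\osc(f_i)\Bigr\|_\nu\le
C\Bigl(\sup_\theta\bigl\|\max_i|f_i(\theta)|\bigr\|_p\Bigr)^\alpha
\Bigl\|\max_i\Lip(f_i)\Bigr\|_r^\beta .
\]
\end{lem}
\begin{proof}
We may assume that $R=\operatorname{diam}\Theta>0$. Take the uniform distribution
on the $R$-neighbourhood of $\Theta$, and let $\mu$ be its image under a Borel
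nearest-point map onto $\Theta$. A point within $\eta/2$ of $\theta\in\Theta$ is
mapped to a point within $\eta$ of $\theta$. Hence every ball of radius
$\eta\le R$ centred in $\Theta$ has $\mu$-measure at least $c\eta^d$.

Let $f$ be a Lipschitz function with $O=\osc(f)>0$. At some point $|f|\ge O/2$.
So $|f|\ge O/4$ on a ball of radius $O/(4\Lip(f))$, and this radius is at most
$R$. Therefore $\int|f|^p\,d\mu\ge c\,O^{p+d}\Lip(f)^{-d}$, that is,
\[
\osc(f)\le C\|f\|_{L^p(\mu)}^\alpha\Lip(f)^\beta .
\]
Apply this to each $f_i$, bounding $|f_i|$ and $\Lip(f_i)$ by their maxima over
$i$. H\"older's inequality with $1/\nu=\alpha/p+\beta/r$ and Fubini's theorem
finish the proof.
\end{proof}

Next we divide a range of memory lengths $1\le m<n$ into \emph{levels}, according
to the size of $\kappa_s$. Let $u_j=2^j\kappa_m$, and let $J\ge0$ be the least
index with $u_J\ge\kappa_n$. Set $s_{-1}=m$ and, for $0\le j\le J$,
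\begin{equation}\label{eq:levels}
s_j=\max\{s\in[m,n]:\kappa_s\le u_j\},\qquad b_j=\delta_{s_{j-1}}^\alpha u_j^\beta .
\end{equation}
Then $m=s_{-1}\le\dots\le s_{J-1}<s_J=n$.

\begin{lem}\label{lem:levels}
We have $D(m,n)\le\sum_{j=0}^Jb_j\le CD(m,n)$, where $C$ depends only on $\beta$.
\end{lem}
\begin{proof}
Let $\psi(u)=\delta_m$ on $(0,\kappa_m]$, and $\psi(u)=\delta_s$ on
$(\kappa_s,\kappa_{s+1}]$ for $m\le s<n$. Then
$D(m,n)=\int_0^{\kappa_n}\psi(u)^\alpha\,d(u^\beta)$, and the integral over
$(0,u_0]$ equals $b_0$. Fix $1\le j\le J$. By the definition of $s_{j-1}$, we
have $\psi(u)\le\delta_{s_{j-1}}$ for $u>u_{j-1}$ and
$\psi(u)\ge\delta_{s_{j-1}}$ for $u\le u_{j-1}$. The integral over
$(u_{j-1},\min(u_j,\kappa_n)]$ is thus at most $b_j$, and the integral over
$(u_{j-1}/2,u_{j-1}]$ is at least $2^{-\beta}(1-2^{-\beta})b_j$. Summing over $j$
gives both bounds.
\end{proof}

The levels give a decomposition $\bar g_n-\bar g_m=\sum_{j=0}^Jf_j$ with
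$f_j=\bar g_{s_j}-\bar g_{s_{j-1}}$. Each $f_j$ is a centred function of
$Z_{-n:0}$, and
\begin{equation}\label{eq:links}
\|f_j(\theta)\|_p\le2\delta_{s_{j-1}},\qquad\|\Lip(f_j)\|_r\le4u_j .
\end{equation}
Lemmas~\ref{lem:interp} and~\ref{lem:levels} now yield
\begin{equation}\label{eq:chain}
\|\osc(\bar g_n-\bar g_m)\|_\nu\le CD(m,n)\qquad(1\le m\le n).
\end{equation}

The last lemma quantifies the gain from averaging under \eqref{M}.

\begin{lem}\label{lem:mixing}
Assume \eqref{M} and $1<p<\infty$. There are $C,\gamma>0$ such that, for
$N\ge s\ge1$ and every centred real function $f\in L^p$ of $Z_{-s:0}$,
\[
\Bigl\|\max_{n\le N}|S_nf|\Bigr\|_p\le CN(s/N)^\gamma\|f\|_p .
\]
\end{lem}
\begin{proof}
First let $\|f\|_2=1$, and write $\sigma_n=\|S_nf\|_2$, $M=s+m_0$ and
$\zeta=\sqrt{2+2\rho}\in[\sqrt2,2)$. Condition \eqref{M} applies to $S_nf$ and
$(S_nf)\circ\tau^{n+M}$. Their sum differs from $S_{2n}f$ by
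$(S_Mf)\circ\tau^{2n}-(S_Mf)\circ\tau^n$. Hence
$\sigma_{2n}\le\zeta\sigma_n+2M$. Since $\sigma_M\le M$, iteration gives
$\sigma_{2^jM}\le6\zeta^jM$. The sequence $\sigma_n$ is subadditive, so expanding
$\lfloor n/M\rfloor$ in base $2$ gives $\sigma_n\le Cn(M/n)^{\gamma_0}$ with
$\gamma_0=1-\log_2\zeta>0$. For $n<M$, this bound follows from $\sigma_n\le n$.

On functions of $Z_{-s:0}$, the operator $f\mapsto S_n(f-\E f)/n$ therefore has
norm at most $C(s/n)^{\gamma_0}$ in $L^2$. Its norm in $L^1$ and in $L^\infty$ is
at most $2$. By the Riesz--Thorin theorem, its norm in $L^p$ is at most
$C(s/n)^{\gamma_1}$ for some $\gamma_1>0$.

Now let $\|f\|_p=1$, $l=\lceil\sqrt{sN}\,\rceil$ and
$N'=\lceil N/l\rceil\le2N/l$. Cutting the sum into blocks of length $l$ gives
\[
\max_{n\le N}|S_nf|\le\sum_{j=0}^{N'-1}|S_lf|\circ\tau^{jl}
+\max_{0\le j<N'}(S_l|f|)\circ\tau^{jl}.
\]
The $L^p$ norm of the right side is at most $CN(s/l)^{\gamma_1}+(N')^{1/p}l$.
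This proves the claim with $\gamma=\frac12\min(\gamma_1,1-1/p)$.
\end{proof}

We prove the theorem in three steps.

\paragraph{Step 1 -- The limit and pointwise convergence.}
Fix $\theta$. By \eqref{eq:basic} and \eqref{R2}, $g_s(\theta)$ converges in
$L^1$ to some $g_\infty(\theta)$, and
$\|g_\infty(\theta)-g_s(\theta)\|_p\le\delta_s$ by Fatou's lemma. So
$\Lbar(\theta)=\E[g_\infty(\theta)]$ exists and
$|\E[g_s(\theta)]-\Lbar(\theta)|\le\delta_s$. Each $\E[g_s]$ is Lipschitz. Hence
$\Lbar$ is continuous and $\E[L_T]\to\Lbar$ uniformly.

Apply the ergodic theorem to $g_\infty(\theta)$, and \eqref{eq:kron} with $a=p$
to $|g_s(\theta)-g_\infty(\theta)|$. We find that $L_T(\theta)\to\Lbar(\theta)$
in mean, and almost surely if $\sum_s\delta_s^p/s<\infty$. This series converges
when $\sum_kD_k^\nu<\infty$, because $D_k\ge\delta_{2^k}^\alpha\kappa_1^\beta$
and $\alpha\nu\le p$.

Convergence at one point and convergence of the oscillation together imply
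uniform convergence. It therefore remains to show that $\osc(X_T)\to0$ in the
required sense, where
\[
X_T=L_T-\E[L_T]=\frac1T\sum_{s=0}^{T-1}\bar g_s\circ\tau^{s+1}.
\]
For a fixed memory length $s$, we have
\begin{equation}\label{eq:fixed}
\osc(S_T\bar g_s)/T\to0\quad\text{a.s.\ and in mean.}
\end{equation}
Indeed, if $\Theta_\eta$ is a finite $\eta$-net, then
$\osc(S_T\bar g_s)\le2\max_{\Theta_\eta}|S_T\bar g_s|+2\eta S_T\Lip(\bar g_s)$.
Apply the ergodic theorem and let $\eta\to0$.

\paragraph{Step 2 -- Ergodic data.}
Assume $W<\infty$. Since
$v_s\le\delta_s^\alpha\kappa_m^\beta+\sum_{i\ge m}w_i$ for $s\ge m$, we have
$v_s\to0$. We claim that there are $n_1<n_2<\cdots$ with
\begin{equation}\label{eq:anchors}
\sum_iv_{n_i}<\infty,\qquad
\kappa_{n_{i+1}}\le C\kappa_s\quad\text{for }n_i<s\le n_{i+1}.
\end{equation}
If $\kappa_s$ is bounded, any sufficiently sparse sequence will do. Otherwise let
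$m_1=1$, let $m_{i+1}$ be the first $s$ with $\kappa_s>2\kappa_{m_i}$, and put
$n_i=m_{i+1}-1$. The second property holds with $C=2$. The first follows from
$v_{n_i}\le2v_{m_i}$ and
\[
(1-2^{-\beta})v_{m_{i+1}}\le
\delta_{m_{i+1}}^\alpha(\kappa_{m_{i+1}}^\beta-\kappa_{m_i}^\beta)
\le\sum_{m_i\le s<m_{i+1}}w_s .
\]

Define $R_I=\sum_{i\ge I}\osc(\bar g_{n_{i+1}}-\bar g_{n_i})$. We have
$\sum_iD(n_i,n_{i+1})\le\sum_iv_{n_i}+W<\infty$, so \eqref{eq:chain} shows that
$\E[R_I]\to0$ as $I\to\infty$. For $n_i<s\le n_{i+1}$, let
$e_s=\osc(\bar g_{n_{i+1}}-\bar g_s)$. By \eqref{eq:chain}, \eqref{eq:Dbounds} and
\eqref{eq:anchors}, $\|e_s\|_\nu\le Cv_s\to0$. By \eqref{eq:Dbounds} again,
\[
\sum_s\|e_s\|_\nu^\nu/s\le C\sum_kD_k^\nu .
\]

For $s>n_I$ we have $\osc(\bar g_s-\bar g_{n_I})\le R_I+e_s$. Consequently,
\[
\osc(X_T)\le\frac{\osc(S_T\bar g_{n_I})}T+\frac{S_TR_I}T
+\frac1T\sum_{n_I<s<T}e_s\circ\tau^{s+1}
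+\frac1T\sum_{s=0}^{n_I}\osc(\bar g_s-\bar g_{n_I})\circ\tau^{s+1}.
\]
Let $T\to\infty$. Almost surely and in mean, the first term tends to zero by
\eqref{eq:fixed}, the second tends to $\E[R_I]$, and the fourth tends to zero. By
\eqref{eq:kron}, the third tends to zero in mean, and almost surely if
$\sum_kD_k^\nu<\infty$. Letting $I\to\infty$ proves (a).

\paragraph{Step 3 -- Mixing data.}
Now $R_I$ may be infinite, so we average over time before applying
Lemma~\ref{lem:interp}. Let $h_i=\bar g_{2^{i+1}}-\bar g_{2^i}$, and let $s^-$ be
the largest power of two not exceeding $s$. For $2^k<T\le2^{k+1}$, telescoping
gives
\begin{equation}\label{eq:decomp}
TX_T=S_T\bar g_1+(\bar g_0-\bar g_1)\circ\tau
+\sum_{s=1}^{T-1}(\bar g_s-\bar g_{s^-})\circ\tau^{s+1}
+\sum_{i=0}^{k-1}(S_Th_i-S_{2^{i+1}}h_i).
\end{equation}
Divide by $T$ and take oscillations. The first term tends to zero by
\eqref{eq:fixed}, and the second does so trivially. For the third,
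\eqref{eq:chain} gives $\|\osc(\bar g_s-\bar g_{s^-})\|_\nu\le CD_i$ when
$s^-=2^i$. By \eqref{eq:kron}, this term tends to zero in mean if $D_i\to0$, and
almost surely if $\sum_iD_i^\nu<\infty$.

With $N=2^{k+1}$, the contribution of the last term of \eqref{eq:decomp} is at
most
\[
Q_k=\frac4N\sum_{i=0}^{k-1}\max_{n\le N}\osc(S_nh_i).
\]
Write $h_i=\sum_jf_j$ using the levels of $[2^i,2^{i+1}]$. By \eqref{eq:links}
and Lemma~\ref{lem:mixing} with $s=2^{i+1}$,
\[
\Bigl\|\max_{n\le N}|S_nf_j(\theta)|\Bigr\|_p\le CN2^{-\gamma(k-i)}\delta_{s_{j-1}},
\qquad
\Bigl\|\max_{n\le N}\Lip(S_nf_j)\Bigr\|_r\le4Nu_j .
\]
Since $\alpha+\beta=1$, Lemma~\ref{lem:interp} gives
$\|\max_{n\le N}\osc(S_nf_j)\|_\nu\le CN2^{-\alpha\gamma(k-i)}b_j$. Summing over
$j$ with Lemma~\ref{lem:levels}, and then over $i$, we obtain
\[
\|Q_k\|_\nu\le C\sum_{i=0}^{k-1}2^{-\alpha\gamma(k-i)}D_i .
\]
If $D_i\to0$, the right side tends to zero. If $\sum_iD_i^\nu<\infty$, Young's
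convolution inequality gives $\sum_k\E[Q_k^\nu]<\infty$, so $Q_k\to0$ almost
surely. This proves (b). \qed

\section{Proofs of Theorem \ref{thm:nec} and Proposition \ref{prop:nonuniform}}
\label{app:nec}
The idea is to add narrow peaks to the log-likelihood at random locations in
parameter space. A fixed parameter is rarely affected, which gives \eqref{S}. A
peak that stays in place for a fixed fraction of the sample attracts the
estimator.

We first construct a peak whose height is of order $D(m,n)$. For $b,u>0$, the
cone $(b-u|x|)_+$ on $\R^d$ is $u$-Lipschitz, and its $L^p(\R^d)$ norm is
$Cb^{1+d/p}u^{-d/p}$. In particular,
\begin{equation}\label{eq:cone}
\bigl\|(\delta^\alpha u^\beta-u|x|)_+\bigr\|_{L^p(\R^d)}=C\delta .
\end{equation}

\begin{lem}\label{lem:peak}
For $1\le m<n$ there are functions $\varphi_s:\R^d\to[0,\infty)$, $s\ge0$, with
$\varphi_s=0$ for $s\le m$ and $\varphi_s=\varphi_n$ for $s\ge n$, such that
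\[
\Lip(\varphi_s)\le4\kappa_s,\qquad
\|\varphi_{s'}-\varphi_s\|_{L^p(\R^d)}\le C\delta_s\quad(s'\ge s\ge1),\qquad
\varphi_n(0)\ge c_0D(m,n).
\]
The constants $C,c_0>0$ depend only on $p$ and $d$.
\end{lem}
\begin{proof}
Use the levels \eqref{eq:levels}. Call $j$ \emph{good} if
$b_i\le2^{\beta(i-j)/2}b_j$ for all $i\in[j,J]$, and set
\[
\varphi_s(x)=\sum_{j\text{ good},\ s_{j-1}<s}(b_j-u_j|x|)_+ .
\]
Since $m\le s_{j-1}<n$ for every $j$, this vanishes for $s\le m$ and does not
depend on $s$ for $s\ge n$. If $s_{j-1}<s$, then $u_j\le2\kappa_s$. The $u_j$ are
geometric, so $\Lip(\varphi_s)\le4\kappa_s$.

The difference $\varphi_{s'}-\varphi_s$ consists of cones with $s_{j-1}\ge s$.
If there are any, let $j$ be the first. As $j$ is good,
$\delta_{s_{i-1}}^\alpha\le2^{-\beta(i-j)/2}\delta_{s_{j-1}}^\alpha$ for all
$i\in[j,J]$. By \eqref{eq:cone}, the norms of these cones sum to at most
$C\delta_{s_{j-1}}\le C\delta_s$.

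Finally, for any $j$, let $j^*$ maximize $2^{-\beta i/2}b_i$ over $i\in[j,J]$.
Then $j^*$ is good and $b_j\le2^{-\beta(j^*-j)/2}b_{j^*}$. Summing over $j$ gives
$\sum_jb_j\le C\sum_{j\text{ good}}b_j=C\varphi_n(0)$, and
Lemma~\ref{lem:levels} applies.
\end{proof}

An affine change of parameter only alters distances and Lipschitz constants by
fixed factors, which the constants $c$ and $\varepsilon$ below will absorb. We
may thus assume that $\Theta$ contains the closed ball of radius $3$ around the
origin. Fix $\theta^\circ$ with $|\theta^\circ|=3$.

\paragraph{Step 1 -- From peaks to a model class.}
Suppose that we have an input process which is a stationary function of an
i.i.d.\ sequence, and random functions $H_s\ge0$ on $\Theta$. Suppose that
$H_0=0$, that $H_s$ is a function of $U_{-s:-1}$, and that for $s'\ge s\ge1$,
\begin{equation}\label{eq:H}
\|H_{s'}(\theta)-H_s(\theta)\|_p\le C\delta_s,\qquad
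\|\Lip(H_s)\|_r\le C\kappa_s,\qquad \E[H_s(\theta)]\le\tfrac1{50}.
\end{equation}
Let the output alphabet be $\{0,1,2\}$, and let the $Y_t$ be i.i.d.\ uniform on
$\{0,1\}$, independently of the inputs. The data are then a stationary function
of an i.i.d.\ sequence, hence ergodic. Define
\[
x_s(\theta)=\min\{H_s(\theta),\,1,\,(2-|\theta|)_+\}-\tfrac1{25}|\theta-\theta^\circ| .
\]
Let $0<\varepsilon\le1/2$. Given the history $Z_{-s:-1}$, let $q_\theta$ assign
probability $\frac14e^{\varepsilon x_s(\theta)}$ to each of $0$ and $1$, and the
remaining positive mass to $2$. Then $g_s=\varepsilon x_s-\log4$. These functions
are uniformly bounded, and \eqref{eq:H} gives \eqref{S} and \eqref{R1} once
$\varepsilon$ is small enough.

For $|\theta|\ge2$, both $L_T(\theta)+\log4$ and $\Lbar(\theta)+\log4$ equal
$-\varepsilon|\theta-\theta^\circ|/25$. For $|\theta|<2$ we have
$|\theta-\theta^\circ|>1$, so
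$\Lbar(\theta)+\log4\le\varepsilon(\frac1{50}-\frac1{25})<0$. Thus
$\theta^\circ$ is the unique maximizer of $\Lbar$.

Say that $T$ is \emph{bad} if there is a $\theta$ with $|\theta|\le1$ such that
$H_{t-1}(\theta)\circ\tau^t\ge1$ for at least $T/5$ of the times $t\le T$. At
such a $\theta$,
\[
L_T(\theta)+\log4\ge\varepsilon\bigl(\tfrac15-\tfrac4{25}\bigr)=\tfrac\varepsilon{25}.
\]
Hence $\Delta_T\ge\varepsilon/25$, and every maximizer of $L_T$ lies in
$\{|\theta|<2\}$. So $B_T$ occurs whenever $T$ is bad.

\paragraph{Step 2 -- Peaks that stay in place.}
Let $k$ range over a countable index set, and suppose that we are given
$\pi_k\in(0,1]$ and an even window length $N_k$. For each $k$ and
$t\in\mathbb Z$, draw a priority uniformly from $[0,1]$, a switch from the
Bernoulli distribution with mean $\pi_k$, and a location uniformly from the unit
ball, all independently. The \emph{mark} $(\xi_t^k,V_t^k)$ consists of the switch
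and the location drawn at the time of highest priority in $[t-N_k,t-1]$. It has
the same law as a single switch and location.

Let $I_k$ be a set of $N_k/2$ consecutive times. Their windows have a union of
$3N_k/2-1$ points and an intersection of $N_k/2+1$ points. With probability at
least $1/3$, the highest priority in the union lies in the intersection.
Therefore the event
\[
G_k=\{\xi_t^k=1\text{ for all }t\in I_k,\text{ and }V_t^k\text{ is constant on }I_k\}
\]
has probability at least $\pi_k/3$. The events $G_k$ are independent.

For a Lipschitz function $\varphi\in L^p(\R^d)$, define the random function
\[
\Phi_k[\varphi](\theta)=\xi_0^k\,\pi_k^{-1/\nu}\,
\varphi\bigl(\pi_k^{1/\nu-1/r}(\theta-V_0^k)\bigr),
\]
which is linear in $\varphi$. We claim that
\begin{equation}\label{eq:Phi}
\|\Lip(\Phi_k[\varphi])\|_r\le\Lip(\varphi),\qquad
\|\Phi_k[\varphi](\theta)\|_p\le C\|\varphi\|_{L^p(\R^d)}.
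\end{equation}
The first bound holds because $\|\xi_0^k\|_r=\pi_k^{1/r}$. For the second,
integrate over $V_0^k$, whose density is bounded. The resulting power of $\pi_k$
is $\frac1p-\frac1\nu-\frac dp(\frac1\nu-\frac1r)$, which is zero by the
definition of $\nu$. Moreover,
\begin{equation}\label{eq:height}
\Phi_k[\varphi](V_0^k)\ge1\quad\text{if }\xi_0^k=1,\ \varphi(0)>0
\text{ and }\pi_k=\min\{1,\varphi(0)^\nu\}.
\end{equation}

In each construction below, $G_k$ will imply that $T_k=\max I_k$ is bad, and
$T_k\to\infty$. If $\sum_k\pi_k=\infty$, the second Borel--Cantelli lemma then
shows that $B_T$ occurs infinitely often, almost surely. If $\pi_k\not\to0$, then
$\limsup_T\Prob(B_T)>0$.

\paragraph{Step 3 -- Combining peaks.}
Call an infinite sequence of intervals $[m_k,n_k]$ with $m_k<n_k$
\emph{separated} if, for consecutive indices $k<k'$,
\begin{equation}\label{eq:sep}
n_k\le m_{k'},\qquad\delta_{m_{k'}}\le\tfrac12\delta_{m_k},\qquad
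\kappa_{n_{k'}}\ge2\kappa_{n_k}.
\end{equation}
Let $\varphi_s^k$ be given by Lemma~\ref{lem:peak} for $[m_k,n_k]$, and set
\begin{equation}\label{eq:sum}
\pi_k=\min\{1,\varphi_{n_k}^k(0)^\nu\}\ge\min\{1,(c_0D(m_k,n_k))^\nu\},\qquad
H_s=\sum_k\Phi_k[\varphi_s^k].
\end{equation}
For each $s$, only the finitely many indices with $m_k<s$ contribute. We verify
\eqref{eq:H} using \eqref{eq:Phi}.

At most one index has $m_k<s<n_k$. It contributes at most $4\kappa_s$ to
$\|\Lip(H_s)\|_r$ and at most $C\delta_s$ to
$\|H_{s'}(\theta)-H_s(\theta)\|_p$. The indices with $n_k\le s$ contribute at
most $\sum4\kappa_{n_k}\le8\kappa_s$ to the first quantity and nothing to the
second. The indices with $m_k\ge s$ contribute nothing to the first and at most
$\sum C\delta_{m_k}\le2C\delta_s$ to the second. Finally,
$\E[H_s(\theta)]\le C\sum_k\delta_{m_k}$, which is at most $1/50$ after finitely
many initial intervals are discarded.

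By \eqref{eq:height}, if all times in $I_k$ exceed $n_k$, then on $G_k$ we have
$H_{t-1}(\theta)\circ\tau^t\ge1$ for all $t\in I_k$, where $\theta$ is the common
value of $V_t^k$.

\paragraph{Step 4 -- Proof of (c).}
If $W=\infty$, then $\kappa_s\to\infty$, and $D(m,n)\to\infty$ as $n\to\infty$
for each $m$. We can therefore choose separated intervals with
$c_0D(m_k,n_k)\ge1$. Use \eqref{eq:sum}, where now $\pi_k=1$, with $N_k=2n_k$ and
$I_k=(n_k,2n_k]$. Let the input $U_{t-1}$ be the list of all marks at time $t$.
Then $H_s$ is a function of $U_{-1}$, and $G_k$ implies that $2n_k$ is bad.
Step~2 gives both conclusions.

\paragraph{Step 5 -- Proof of (a) and (b).}
Let $U_t$ be the list of all priorities, switches and locations drawn at time
$t$, so that the data are i.i.d. Take $N_k=2^k$ with $k\ge1$. The $k$th mark at
time $0$ is then a function of $U_{-s:-1}$ whenever $s\ge2^k$.

Call a nonnegative sequence $(a_k)$ \emph{large} if $\sum_ka_k^\nu=\infty$ in
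case (a), and if $a_k\not\to0$ in case (b). By assumption, $(D_k)$ is large. Put
$F_k=\delta_{2^{k+1}}^\alpha\kappa_{2^k}^\beta$.

\emph{Suppose first that $(F_k)$ is large.} In this case each peak is used for
only one range of memory lengths. Let $\pi_k=\min\{1,F_k^\nu\}$ and
\[
H_s=\Phi_k\bigl[(F_k-\kappa_{2^k}|x|)_+\bigr]\qquad\text{for }2^k\le s<2^{k+1},\ k\ge k_0,
\]
with $H_s=0$ for $s<2^{k_0}$. By \eqref{eq:cone} and \eqref{eq:Phi},
$\|H_s(\theta)\|_p\le C\delta_{2^{k+1}}\le C\delta_s$ and
$\|\Lip(H_s)\|_r\le\kappa_s$. So \eqref{eq:H} holds if $k_0$ is sufficiently big.
Take $I_k=(2^k,3\cdot2^{k-1}]$. By \eqref{eq:height}, $G_k$ implies that
$3\cdot2^{k-1}$ is bad, and Step~2 gives the conclusion.

\emph{Suppose now that $(F_k)$ is not large.} Let
\[
\mathcal K=\{k\ge1:\ \kappa_{2^{k+1}}>2\kappa_{2^{k-1}}\text{ and }
\delta_{2^{k+2}}<\tfrac12\delta_{2^k}\}.
\]
For $k\ge1$ outside $\mathcal K$, \eqref{eq:Dbounds} gives
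$D_k\le\delta_{2^k}^\alpha\kappa_{2^{k+1}}^\beta\le2(F_{k-1}+F_{k+1})$. Hence
$(D_k)$ is large along $\mathcal K$, and therefore along its even elements or
along its odd elements. On that index set, the intervals
$[m_k,n_k]=[2^k,2^{k+1}]$ satisfy \eqref{eq:sep} by the definition of
$\mathcal K$. Define $\pi_k$ and $H_s$ by \eqref{eq:sum}. Since $\varphi_s^k=0$
for $s\le2^k$, the function $H_s$ depends only on $U_{-s:-1}$. Take
$I_k=(2^{k+1},5\cdot2^{k-1}]$, which contains one fifth of the times up to
$5\cdot2^{k-1}$. Then $G_k$ implies that $5\cdot2^{k-1}$ is bad. As
$\pi_k\ge\min\{1,(c_0D_k)^\nu\}$, Step~2 again gives the conclusion. \qed

\paragraph{Proof of Proposition \ref{prop:nonuniform}.}
Use the intervals and the model class of Step~4, but draw the marks independently
at each time. The data are then i.i.d., and \eqref{eq:H} is unaffected because it
involves only the law of the marks at time $0$. By Theorem~\ref{thm:suff}(b),
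$\Delta_T\to0$ almost surely.

The location $V=V_0^k$ is independent of $H_{m_k}$, which involves only earlier
indices. So $\E[H_{m_k}(V)]\le1/50$, whereas $H_{n_k}(V)\ge1$ by
\eqref{eq:height}. By Markov's inequality,
\[
\Prob\Bigl(\sup_\theta|g_{n_k}(\theta)-g_{m_k}(\theta)|\ge\varepsilon/2\Bigr)
\ge\frac{24}{25}\qquad\text{for every }k .
\]
Thus $(g_s)$ is not Cauchy in probability for the uniform norm. Since
$\ell_t=g_{t-1}\circ\tau^t$, a function $g$ as in the statement cannot exist.
\qed

\end{document}
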